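# Loop Verification beyond Invariants and Summaries: A Strict Hierarchy of Universal Proof Rules over Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariants and summaries are two ways to turn a loop into verification conditions, and proofs can be translated between them. We ask when the choice of proof rule matters. We consider all sound rules that consist of finitely many universally quantified clauses and treat the loop body as an uninterpreted relation. The *width* of a rule is the number of states that an assertion relates, not counting states that are held fixed. Every rule of width one translates to invariants, in any first-order assertion language. Above width one there is a strict hierarchy. For each $k$, some loop in linear integer arithmetic has a linear proof of width $k+1$ but no proof of width $k$ under any rule. This holds even if assertions are Boolean combinations of Presburger formulas and formulas of real arithmetic with exponentiation. One correct loop with eight variables has no such proof at any width. The lower bounds concern the loops as given, without added ghost variables or ghost code.

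## 1 Introduction

A verifier applies a proof rule to a loop and asks a solver for assertions that satisfy the resulting clauses [12]. Hoare's rule [15] asks for an *invariant*. Loop contracts [10, 14] ask for a *summary*, which relates the current state to the final one. Ernst [10] proves both approaches complete and translates each into the other. With first-order assertions, they therefore verify the same loops.

There are infinitely many other rules. A rule may unroll the loop, remember states, reason in both directions, or compare several parts of one execution. Semantic completeness cannot tell such rules apart, because it permits arbitrary sets as assertions, whereas a solver works in a fixed language such as linear arithmetic. Particular relational encodings are known to help in that setting [8, 20].

This leaves three questions. How far does the translation between invariants and summaries extend? Is some fixed number of states per assertion always enough? Does every correct linear loop have a linear proof under *some* rule?

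**Contribution and Outline.** We answer these questions for rules given by finitely many universal clauses, Horn or not, that are sound for every interpretation of the loop (Sec. 4).

- Every sound rule of width one translates to a first-order invariant (Thm. 1 in Sec. 5). This covers summaries, contracts and $k$-induction. Over an expansion of $(\mathbb Z,+,<)$, the translation extends to all rules exactly when multiplication is definable (Thm. 2).
- For linear assertions, width $k+1$ is strictly stronger than width $k$ (Thm. 3 in Sec. 6). The upper bound uses a simple Horn rule. The lower bound holds against *every* sound rule of width $k$, even with polynomials and exponentials in the assertions.
- One correct linear loop has no proof with such assertions under any rule (Thm. 3). Its correctness is also unprovable by induction in Presburger arithmetic with a symbol for the entire execution (Thm. 4 in Sec. 7).
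- For linear assertions, no recursively enumerable family of sound rules subsumes the sound Horn rules of width two (Prop. 3).

The equivalence of invariants and summaries thus reflects a feature they share: each moves one state at a time.

## 2 Motivation and Overview

Our running example is the loop $D$ in Fig. 1. It runs for $r$ rounds. Each round reads an input and doubles it $n$ times. Variable `u` sums the inputs, and `v` sums the results.

```
requires r >= 1, n >= 2, N >= 1, i = j = x = u = v = 0
ensures  u == 0 ==> v == 0

while (j < r) {
  if (i == 0) { x = input(); u = u + x; }
  x = x + x;  i = i + 1;
  if (i == n) { v = v + x; x = 0; i = 0; j = j + 1; }
}
```

**Fig. 1.** The loop $D$. Arithmetic on `x`, `u`, `v` is modulo `N`, and `input()` returns any value in $[0,N)$.

**Specification.** Between rounds, $v\equiv 2^n u \pmod N$, so the postcondition holds. Addition modulo $N$ needs only a conditional subtraction. The loop and its specification are therefore linear, although this invariant is not.

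**Proofs.** For fixed $r$ there is a linear argument. Place the rounds side by side and step through them together. If the inputs sum to zero, then the $r$ current values of `x` sum to zero at every step, and so do the results. This argument moves $r$ states at once.

To see why fewer states fail, take a correct execution and corrupt `x` partway through the first round, so that the postcondition is violated. A clause that inspects the corrupted step would notice. However, the corruption can be moved to a different time without changing the final state.

An assertion about fewer than $r$ states misses some round. We show that, for suitable inputs, such an assertion cannot tell where the corruption is, provided it is not close to the states inspected. Each clause instance can then be satisfied by moving the corruption out of its sight. These local choices agree with each other, so the rule accepts an erroneous execution and is unsound.

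## 3 Preliminaries

**Definition 1 (Tasks).** A *task* consists of a set $S$ of states, initial states $P\subseteq S$, steps $T\subseteq S\times S$, and error states $E\subseteq S$. An *error path* is a finite $T$-path from $P$ to $E$. The task is *correct* if it has no error path. An *invariant* is a set that contains $P$, is closed under $T$, and avoids $E$.

For a loop with test $t$, body $B$ and postcondition $Q$, take $T(s,s')=t(s)\wedge B(s,s')$ and $E=\neg t\wedge\neg Q$. Breaks and runtime errors can be recorded by a flag in the state.

The *path task* $\Pi_L$ has states $0,\dots,L$, called *positions*. Its steps go from $q$ to $q+1$, with $P=\{0\}$ and $E=\{L\}$. It is incorrect.

We call relations and tasks *linear* if they are definable in Presburger arithmetic. The states of the linear task $D$ are the tuples $(r,n,N,j,i,x,u,v)$ with

$$r\ge1,\quad n\ge 2,\quad 0\le j\le r,\quad 0\le i<n,\quad 0\le x,u,v<N,$$

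where $j=r$ implies $i=0$, and $i=0$ implies $x=0$. Its error states satisfy $j=r$, $u=0$ and $v\ne0$. We write $D_r$ and $D_{r,n,N}$ for the restrictions to fixed values of the indicated variables.

The lower bounds use just one property of the assertion language.

**Definition 2 (Tame Assertions).** Let $\mu\ge1$ be an integer. A set $R\subseteq\mathbb Z^d$ is *$(\mu,C)$-tame* if, for all $a\in\mathbb Z^d$ and $b\in\mu\mathbb Z^d$, the truth value of $R(a+\lambda b)$ changes at most $C$ times as $\lambda$ runs through $\mathbb Z$. It is *tame* if this holds for some $\mu$ and $C$. A relation on states is tame if it is the restriction of a tame set.

The following sets are tame.

- Linear sets. After quantifier elimination, let $\mu$ be a common multiple of the moduli. Along a progression, each congruence is then constant and each inequality changes at most once.
- Boolean combinations of polynomial inequalities. If their degrees sum to $\Delta$, the set is $(1,2\Delta)$-tame.
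- The integer points of a set definable in an o-minimal expansion of the real field, such as the reals with exponentiation [21]. Such a set meets all lines in a uniformly bounded number of intervals [9, Ch. 3]. Quantifiers here range over the reals.
- Boolean combinations of tame sets.

## 4 Verification of Loops with Proof Rules

**Definition 3 (Proof Rules).** A *rule of width* $k\ge1$ has a list $\bar p$ of $m\ge0$ *frozen* variables, finitely many assertion symbols, and finitely many clauses

$$\Gamma\implies\Phi .$$

Here $\Gamma$ is a conjunction of atoms $P(s)$, $T(s,s')$ and $E(s)$, and $\Phi$ is a Boolean combination of atoms $R(\bar p;s_1,\dots,s_k)$. Every assertion atom begins with the same list $\bar p$. All variables, including the frozen ones, are universally quantified over states. Frozen variables may also occur in the other argument places.

A *solution* on a task is an interpretation of the assertion symbols that satisfies all clauses. The rule is *sound* if only correct tasks have solutions, and *complete* if all correct tasks do.

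We freely write assertion atoms among the premises. There is no bound on the number of frozen variables, symbols or variables per clause, and soundness may hold for an arbitrarily complicated reason.

Hoare's rule and $k$-induction have width one and no frozen variables. The summary rule has width one, with the final state frozen:

$$
\begin{aligned}
E(p)&\implies R(p;p)\\
T(s,s')\wedge R(p;s')&\implies R(p;s)\\
P(s)\wedge R(p;s)\wedge E(p)&\implies\mathit{false}.
\end{aligned}
$$

Adding an invariant, or a reference to the initial state, keeps the width at one.

Clause instances with different values of $\bar p$ share no assertion atoms. Hence, for a sound rule and any $L$, there is a tuple of positions $\bar p$ whose clause instances on $\Pi_L$ are unsatisfiable. We call such a tuple *fatal*.

**Definition 4 (Lock-Step Rule).** The rule $\mathrm{Lock}_r$ has frozen variables $p_0,\dots,p_r$ and the clauses

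$$
\begin{aligned}
P(p_0)&\implies R(\bar p;p_0,\dots,p_{r-1})\\
R(\bar p;s_0,\dots,s_{r-1})\wedge\textstyle\bigwedge_{l<r}T(s_l,s_l')&\implies R(\bar p;s'_0,\dots,s'_{r-1})\\
R(\bar p;p_1,\dots,p_r)\wedge T^c(p_r,z)\wedge E(z)&\implies\mathit{false}\qquad(0\le c<r).
\end{aligned}
$$

Here $T^c$ abbreviates a chain of $c$ steps. For $c=0$, the variable $z$ is $p_r$.

The rule cuts an execution into $r$ segments of equal length and a short remainder.

**Proposition 1 (Adequacy of Lock-Step).** $\mathrm{Lock}_r$ is a sound and complete Horn rule of width $r$.

*Proof.* Given an error path of length $rd+c$ with $0\le c<r$, let $p_l$ be its state at position $ld$. The first clause, $d$ applications of the second, and the third yield a contradiction. On a correct task, $P(p_0)\wedge\exists d.\bigwedge_{l<r}T^d(p_l,s_l)$ is a solution. ∎

**Proposition 2 (A Linear Proof).** $\mathrm{Lock}_r$ has a linear solution on $D_r$.

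*Proof.* Put $\mathrm{pos}(s)=jn+i$. This function is linear by case distinction on $j\le r$, and each step increases it by one. Call $\bar p$ *aligned* if all $p_l$ agree on $n,N$ and $\mathrm{pos}(p_l)=ln$. Modulo $N$, put

$$U=\sum_{l<r}\big(u(s_l)-u(p_l)\big),\qquad V=\sum_{l<r}\big(v(s_l)-v(p_l)\big),\qquad X=\sum_{l<r}x(s_l).$$

Let $R(\bar p;\bar s)$ say that $P(p_0)$ holds and that, for some $d\ge0$:

1. each $s_l$ agrees with $p_l$ on $n,N$, and $\mathrm{pos}(s_l)=\mathrm{pos}(p_l)+d$;
2. if $\bar p$ is aligned, then $(d=0\Rightarrow U=0)$ and $(U=0\Rightarrow X=V=0)$.

The sums lie between $-rN$ and $rN$, so these conditions are linear. The first clause holds with $d=0$.

The second clause preserves condition 1. For aligned $\bar p$ we have $d<n$, since $s_{r-1}$ has a successor. The step changes $(U,X,V)$ as follows.

- If $d=0$, from $(0,0,0)$ to $(U',2U',0)$, where $U'$ is the sum of the inputs.
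- If $0<d<n-1$, to $(U,2X,V)$.
- If $d=n-1$, to $(U,0,V+2X)$.

Each case preserves condition 2.

In the third clause, condition 1 gives $\mathrm{pos}(p_l)=ld$, so $rd+c=\mathrm{pos}(z)=rn$. Thus $c=0$, $d=n$, and $\bar p$ is aligned. The sums telescope to $U=u(z)$ and $V=v(z)$, so condition 2 contradicts $E(z)$. ∎

## 5 Translating Rules to Invariants

In this section, "definable" refers to an arbitrary fixed first-order structure.

**Theorem 1 (Invariants from Rules of Width One).** If a sound rule of width one has a definable solution on a definable task, then the task has a definable invariant.

*Proof.* Let $K$ bound the number of variables in a clause, counting all frozen ones.

*Frozen positions can be kept near the ends.* Represent a tuple $\bar p$ in $\Pi_L$ as a word of length $L+1$ with $m$ markers and otherwise blank letters. For fixed $\bar p$, an interpretation of the assertions is a colouring of this word. The clauses are a first-order, hence regular, property of coloured words. By projection and complement, the fatal markings form a regular language.

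Choose $\omega\ge1$ such that $\omega$ blanks and $2\omega$ blanks act alike on a deterministic automaton for this language. In a fatal marking, fix a longest block of blanks. While another block has length at least $2\omega$, move $\omega$ blanks from it to the fixed block. This preserves both length and fatality. So, with $b=2\omega m$, every $\Pi_L$ has a fatal tuple inside $[0,b]\cup[L-b,L]$.

*A finite abstraction.* A *window* is a $T$-path with $w=2(b+K)$ steps. It is *initial* if it starts in $P$, and *final* if it ends in $E$. Fix an initial window $\bar a$ and a final window $\bar z$.

The colour $\chi(s)$ of a state records the truth values of all $R(\bar p^*;s)$, where each entry of $\bar p^*$ ranges over the components of $\bar a$ and $\bar z$. Form a finite graph on words of $w+1$ colours. It has an edge

$$\chi(s_0\dots s_w)\to\chi(s_1\dots s_{w+1})$$

for every $T$-path $s_0\dots s_{w+1}$. We claim that $\chi(\bar z)$ is not reachable from $\chi(\bar a)$.

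Otherwise, a walk spells a word $\gamma_0\dots\gamma_L$ with $L\ge w$. The word begins with $\chi(\bar a)$ and ends with $\chi(\bar z)$. Each factor of length $w+1$ is the colour word of some window. Take a fatal $\bar p$ in $[0,b]\cup[L-b,L]$, and let $\bar p^*$ consist of the corresponding states of $\bar a$ and $\bar z$. Interpret $R(\bar p;q)$ by the entry of $\gamma_q$ that belongs to $R$ and $\bar p^*$.

Consider a clause instance. Split its at most $K$ positions, including $\bar p$, into maximal runs of consecutive positions. Map runs that meet $[0,b]$ into $\bar a$, and runs that meet $[L-b,L]$ into $\bar z$. No run meets both. Map every other run into a window with the required colours.

This map preserves $P$, $T$, $E$ and colours, and sends $\bar p$ to $\bar p^*$. The instance holds because its image does. This contradicts fatality and proves the claim.

*The invariant.* For a window $\bar s$, define

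$$J(\bar s)\;:=\;\exists\,\bar a\text{ initial}.\ \forall\,\bar z\text{ final}.\ \ \chi(\bar s)\text{ is reachable from }\chi(\bar a),$$

where the colours and the graph are those of $\bar a,\bar z$. The graph has a fixed finite vertex set and definable edges, so $J$ is definable. It holds for initial windows and is preserved when a window slides by one step. By the claim, it fails for final windows.

Let $I(s)$ say that $s$ is reachable from $P$ in fewer than $w$ steps, or is the last state of a window satisfying $J$. Then $I$ contains $P$ and is closed under $T$. The first alternative avoids $E$ because the task is correct. The second avoids $E$ because $J$ fails for final windows. ∎

The formula $J$ has the same quantifier pattern as the translation of summaries in [10], with windows in place of single states. At width two, such a translation requires full arithmetic.

**Theorem 2 (Limits of Translation).** For an expansion of $(\mathbb Z,+,<)$, the following are equivalent.

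1. Multiplication is definable.
2. Every correct definable task has a definable invariant.
3. Every definable task on which some sound rule has a definable solution has a definable invariant.
4. $D_2$ has a definable invariant.

*Proof.* With multiplication, reachability is definable by coding finite sequences, as in [6]. So 1 implies 2. Soundness gives 3 from 2, and Props. 1 and 2 give 4 from 3.

Assume 4, and consider a state with $j=1$ and $i=0$. If $v\equiv2^nu\pmod N$, the state is reachable. Otherwise, the input $-u\bmod N$ leads to an error. So the invariant defines exactly this congruence. Requiring it for all large $N$ defines $v=2^nu$ for $u\ge0$ and $n\ge2$.

Bit $n\ge2$ of a natural number is set exactly when the number is $2^n(2u+1)+c$ with $0\le c<2^n$. We can therefore quantify over finite subsets of $\mathbb N$. A positive $a$ divides $b\ge0$ exactly when some such set contains $b$ and, with each positive element $c$, also contains $c-a$. Finally, $a^2=\mathrm{lcm}(a,a+1)-a$ for $a>0$, and $2ab=(a+b)^2-a^2-b^2$. ∎

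## 6 Separating the Rules by Width

Fix $r,n,\mu$, and put $M=2^{n+1}$ and $N=\mu M$. We use only data values that are multiples of $\mu$. We identify them with $\mathbb Z_M$ by dividing by $\mu$.

Position $q=jn+i$ of $\Pi_{rn}$, with $0\le i<n$, has *round* $j$ and *time* $i$. Brackets $[\,\cdot\,]$ around a condition denote its truth value, $0$ or $1$. The unit vectors of $\mathbb Z_M^r$ are $e_0,\dots,e_{r-1}$.

**Definition 5 (Schedules).** A *schedule* is a map $Y\colon\{0,\dots,n\}\to\mathbb Z_M^r$. It assigns to position $q=jn+i$ the state $\sigma_Y(q)$ of $D_{r,n,N}$ with these values of $j,i$ and with

$$x=[i>0]\,2^iY_j(i),\qquad u=\sum_{l<j}Y_l(0)+[i>0]\,Y_j(0),\qquad v=2^n\sum_{l<j}Y_l(n).$$

Intuitively, $Y(i)$ is the vector of inputs as it appears at time $i$. Inspection of Fig. 1 shows that $\sigma_Y(q)\to\sigma_Y(q+1)$ is a step whenever $Y_j(i)=Y_j(i+1)$. Constant schedules thus give real executions. We identify a vector with its constant schedule, and write other schedules as expressions in $i$.

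Let $H\subseteq\mathbb Z_M^r$ be the subgroup of vectors with sum zero. Given $1\le g\le\tau<n$, a tuple of positions *avoids* $\tau$ if none of their times lies in $(\tau-g,\tau]$.

**Lemma 1 (Shifts Are Rarely Noticed).** Let $\bar q$ be a tuple of $a$ positions that avoids $\tau$, and let $R$ be a $(\mu,C)$-tame relation on $a$ states. Let $Y$ be a schedule and $\delta=e_0-e_h$. For uniformly random $y\in H$, the probability that $R$ has different truth values on

$$\sigma_{y+Y}(\bar q)\qquad\text{and}\qquad\sigma_{y+Y+[i<\tau]\delta}(\bar q)$$

is at most $(3a+1)(C+1)\,2^{-g}$.

*Proof.* For $\lambda\in\mathbb Z$, let $F(y,\lambda)$ be the truth value of $R$ on $\sigma_{y+Y+\lambda[i<\tau]\delta}(\bar q)$. Put $G=2^{n+1-\tau}$.

The value of a schedule at a time $i\ge\tau$ enters Def. 5 only after multiplication by $2^i$, and $2^iG=0$ in $\mathbb Z_M$. Hence

$$F(y+cG\delta,\lambda)=F(y,\lambda+cG)\qquad(c\in\mathbb Z).$$

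Since $y+cG\delta$ is again uniform in $H$, averaging over $c$ gives

$$\Pr_y\big(F(y,0)\ne F(y,1)\big)=2^{-g}\,\mathbb E_y\sum_{c=0}^{2^g-1}\big[F(y,cG)\ne F(y,cG+1)\big].\tag{1}$$

The sum is at most the number of changes of $F(y,\cdot)$ on the interval $[0,2^gG]$.

Each of the $3a$ data coordinates has the form $(\alpha+\lambda\beta)\bmod M$ with an integer slope $|\beta|\le2^{\tau-g}$. For $x$, this holds because every time of $\bar q$ below $\tau$ is at most $\tau-g$. For $u$ the slope is $0$ or $1$, and for $v$ it is $0$.

Over the interval, $\lambda\beta$ therefore changes by at most $2^{\tau-g}2^gG=M$. So each coordinate wraps around at most once, and the interval splits into at most $3a+1$ pieces without a wrap. On each piece, the tuple of states follows an arithmetic progression whose difference is divisible by $\mu$. By tameness, there are at most $(3a+1)C+3a$ changes in total. Substituting this in (1) proves the lemma. ∎

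An *embedding* of a set of positions is an injective map into the states that preserves $P,T,E$ and their negations.

**Lemma 2 (Locally Consistent Error Paths).** Fix $m$, $\ell$, $1\le k<r$ and $K\ge m+k$. There are $\varepsilon>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\mu\ge1$.

Let $\mathcal R$ consist of $\ell$ relations on $m+k$ states, each $(\mu,2^{\varepsilon n})$-tame. Let $\bar p$ be any $m$-tuple in $\Pi_{rn}$. Then there are $k$-ary relations $R^\sharp$ on $\Pi_{rn}$, for $R\in\mathcal R$, with this property. Every set $A$ of at most $K$ positions that contains $\bar p$ has an embedding $\sigma$ into $D_{r,n,N}$ with

$$R^\sharp(\bar q)\iff R\big(\sigma(\bar p);\sigma(\bar q)\big)\qquad\text{for all }R\in\mathcal R,\ \bar q\in A^k.$$

The same holds if each $R$ may be a different $(\mu,2^{\varepsilon n})$-tame relation for each $\bar q$.

*Proof.* Put $c=(m+1)(K+1)$, $g=\lfloor(n-1)/c\rfloor$ and $\varepsilon=1/(2c)$.

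*Cuts.* Divide the numbers $g,2g,\dots,cg$ into $m+1$ groups of $K+1$ consecutive ones. Their intervals $(\tau-g,\tau]$ are disjoint, so $\bar p$ avoids every member of some group. Call the members of that group *cuts*. No time of $\bar p$ lies between the first and the last cut, inclusive. Any set of at most $K$ positions avoids some cut.

For $y\in H$ and a cut $\tau$, put

$$\sigma^\tau=\sigma_{y+[i\ge\tau]e_0}.$$

This sequence starts in $P$. It ends in $E$, since finally $u=0$ and $v=2^n\ne0$ in $\mathbb Z_M$. All consecutive pairs are steps, except possibly the pair at positions $\tau-1$ and $\tau$. Moreover, the values of $j,i$ determine the position. So $\sigma^\tau$ is an embedding on every set that avoids $\tau$.

*Moving a cut.* Fix $R\in\mathcal R$, a $k$-tuple $\bar q$, and cuts $\tau<\tau'$ that $\bar q$ avoids. Since $k<r$, some round $h<r$ contains no position of $\bar q$. No position of $(\bar p,\bar q)$ then has round $h$ and a time in $[\tau,\tau')$. Consequently, subtracting $[\tau\le i<\tau']e_h$ from a schedule does not change the states at $(\bar p,\bar q)$.

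Put $\delta=e_0-e_h$. On $(\bar p,\bar q)$, the map $\sigma^\tau$ thus agrees with the map given by the schedule

$$y+[i\ge\tau']e_0+[i<\tau']\delta-[i<\tau]\delta .$$

This schedule is two shifts away from that of $\sigma^{\tau'}$. Apply Lem. 1 to each shift, with the tuple $(\bar p,\bar q)$. The probability that $R$ differs on $\sigma^\tau(\bar p,\bar q)$ and $\sigma^{\tau'}(\bar p,\bar q)$ is at most

$$2\,\big(3(m+k)+1\big)\,(2^{\varepsilon n}+1)\,2^{-g},$$

which is exponentially small in $n$.

*Choosing the inputs.* There are at most $\ell(rn+1)^k(K+1)^2$ choices of $R,\bar q,\tau,\tau'$. For large $n$, some $y\in H$ therefore makes all these pairs of truth values agree. Fix it.

Define $R^\sharp(\bar q)$ as the value of $R$ on $\sigma^\tau(\bar p,\bar q)$, for any cut $\tau$ that $\bar q$ avoids. The choice of $\tau$ is irrelevant. Given $A$, take $\sigma=\sigma^\tau$ for a cut that $A$ avoids. The estimate treated each $\bar q$ separately, which gives the last sentence of the lemma. ∎

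**Theorem 3 (Width Hierarchy).** Let $1\le k<r$.

1. $D_r$ has a linear solution for a sound and complete Horn rule of width $r$. It has no tame solution for any sound rule of width $k$.
2. The correct linear task $D$ has no tame solution for any sound rule, of any width.
3. Fix a sound rule of width $k$. Suppose a solution on the finite task $D_{r,n,2^{n+1}}$ consists of Boolean combinations of polynomial inequalities in the program variables. Then their degrees sum to $2^{\Omega(n)}$.

*Proof.* The upper bound is Props. 1 and 2.

Consider a sound rule of width $k$. Let $K\ge m+k$ bound the number of variables in a clause, counting all frozen ones. Take $\varepsilon$ and $n_0$ from Lem. 2. We show that, for $n\ge n_0$, the rule has no $(\mu,2^{\varepsilon n})$-tame solution on $D_{r,n,\mu2^{n+1}}$.

Suppose it has one. Let $\bar p$ be fatal in $\Pi_{rn}$, and interpret $R(\bar p;\bar q)$ by $R^\sharp(\bar q)$. For any clause instance, Lem. 2 embeds its positions into the task and preserves the truth value of every atom. The image satisfies the clause, so the instance does too. This contradicts fatality.

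Solutions restrict to subsets of the states, because clauses are universal. A tame solution on $D_r$ has common constants $\mu,C$, and $C\le2^{\varepsilon n}$ for large $n$. This proves part 1. Restricting $D$ to $D_{k+1}$ proves part 2. Taking $\mu=1$ proves part 3. ∎

Part 3 shows that the separation is already visible at fixed word length. There, the proof of Prop. 2 has a size independent of $n$.

Because Lem. 2 provides embeddings, the lower bounds also hold if clauses may use equality of states and negated atoms $P,T,E$.

## 7 Induction Lemmas and Tailored Rules

One may try to go beyond any fixed width by recording the whole execution in an array, quantifying over it freely, and proving lemmas by induction. In linear arithmetic, this does not verify $D$.

**Theorem 4 (Induction over the Execution).** Extend the theory of $(\mathbb Z,+,<)$ by a constant $L$ and eight unary function symbols, written together as $\sigma$. Add the least number principle on the nonnegative integers for all formulas of the extended language, with parameters. This theory does not refute "$\sigma(0),\dots,\sigma(L)$ is an error path of $D$".

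*Proof.* *The model.* Enumerate the Presburger formulas $\varphi(q_1,s_1,\dots,q_k,s_k)$ about positions and states. Fixing the positions in such a formula leaves a tame relation, with constants that do not depend on the positions.

For each $\nu$, apply Lem. 2 to the first $\nu$ formulas, padded to a common $k$. Use $m=0$, $r=k+1$ and $K\ge\max(\nu,k)$. Let $\Pi$ be a nonprincipal ultraproduct of the resulting finite ordered structures, with their relations $\varphi^\sharp$. By Łoś's theorem:

> (∗) Every nonempty definable set of tuples in $\Pi$ has a least and a greatest element under every definable total preorder.

Introduce constants $\iota(q)$ and $s(q)$ for $q\in\Pi$, and impose these requirements:

- $\iota$ starts at $0$, preserves order, and increases by one at each successor;
- $s$ maps into the states of $D$ and preserves $P,T,E$;
- $\varphi(\iota(q_1),s(q_1),\dots)$ holds exactly when $\varphi^\sharp(\bar q)$ does.

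Any finitely many instances are satisfied in $\mathbb Z$, by an embedding from one of the factors. By compactness, all of them hold in a model $Z$ of Presburger arithmetic.

Presburger arithmetic has definable Skolem functions. We may therefore shrink $Z$ so that every element is definable from finitely many of the constants. Then any Presburger condition on $\iota(\bar q),s(\bar q)$, with parameters from $Z$, is definable in $\Pi$ with parameters.

Let $L$ be the value of $\iota$ at the last position. For $0\le a\le L$, property (∗) gives a greatest $q$ with $\iota(q)\le a$, and necessarily $\iota(q)=a$. Define $\sigma(\iota(q))=s(q)$, and let $\sigma$ be zero outside $[0,L]$. This is an error path in $Z$.

*The least number principle.* Occurrences of $\sigma$ can be expressed by quantifying over positions. We eliminate the remaining integer quantifiers, innermost first.

Let $\psi(d)$ have position quantifiers only. After scaling, we may assume that $d$ occurs only in atoms $d<t$ and $d\equiv c\pmod\mu$, where $c,\mu$ are numerals. Fix the other free variables. Call $0$, and the values of the terms $t$ over all choices of positions, *thresholds*.

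By (∗), for each $d$ there is a greatest threshold $b\le d$, or else a least threshold $b>d$. Choose $d'\equiv d\pmod\mu$ in $[b,b+\mu)$ or in $[b-\mu,b)$, respectively. Then $d'$ satisfies the same atoms as $d$, at all positions. So $\exists d.\,\psi(d)$ is equivalent to a finite disjunction of formulas $\exists\bar q.\,\psi(t(\bar q)+c)$ with $|c|\le\mu$.

Hence every formula is equivalent to such a $\psi$. If $d\ge0$ satisfies $\psi$, then the first case applies and $0\le d'\le d$. Among the nonnegative solutions of the form $t(\bar q)+c$, property (∗) gives a least one. It is the least nonnegative solution. ∎

One may also try to invent a rule for the loop at hand. Thm. 3(2) excludes this for $D$. The next result shows that tailored rules can be powerful, so the theorem does not follow from the usual computability argument.

**Proposition 3 (No Strongest Rule).** For every recursively enumerable family of sound rules, there is a linear task on which no member has a linear solution, but some sound Horn rule of width two does.

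*Proof.* Take a deterministic two-counter machine started with zero counters. Its task has states $(a,c_1,c_2,t)$, where $a$ is the location and $t\ge0$ counts steps. The error states are those at the halting location.

Build a rule with symbols $Q_a(s)$, $C_1(s,h)$ and $C_2(s,h)$, padding $Q_a$ by a repeated argument. It has the initial clause $P(s)\Rightarrow Q_{a_0}(s)\wedge C_1(s,s)\wedge C_2(s,s)$. An increment of the first counter, from location $a$ to $a'$, gives

$$Q_a(s)\wedge C_1(s,h)\wedge C_2(s,f)\wedge T(s,s')\wedge T(h,h')\implies Q_{a'}(s')\wedge C_1(s',h')\wedge C_2(s',f).$$

A decrement uses $T(h',h)$ in place of $T(h,h')$. A successful zero test uses $P(h)$ and keeps $h$. The second counter is symmetric. Finally, add $Q_a(s)\wedge E(s)\Rightarrow\mathit{false}$ for every non-halting location $a$.

For a linear solution, let $Q_a(s)$ test the location and let $C_l(s,h)$ say $c_l(s)=t(h)$.

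Suppose the machine never halts, and let $s_0\dots s_L$ be an error path of *any* task. For $i\le L$, let $(a,c_1,c_2)$ be the configuration of the machine after $i$ steps. Then $c_l\le i$, and by induction the clauses force $Q_a(s_i)$ and $C_l(s_i,s_{c_l})$. At $i=L$ this is a contradiction. So the rule is sound.

Linear solutions can be enumerated and checked. If the given family solved the task of every non-halting machine, then non-halting would be recursively enumerable. ∎

## 8 Related Work

The starting point is Ernst's comparison of invariants and summaries [10], which builds on the loop rules of Hehner and Gravell [14]. Subgoal induction [19] is an earlier form of backward reasoning with a similar relationship to invariants. Thm. 1 extends these translations from particular rules to all rules of width one. The view of proof rules as clause systems follows Grebenshchikov et al. [12].

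The closest separation results concern specific relational methods. De Angelis et al. [8] show that linearizing Horn clauses can create linear solutions where none existed. Shemer et al. [20] show that the choice of self-composition determines whether a linear invariant exists. Mordvinov and Fedyukovich [18] infer invariants for groups of predicates. The lock-step idea in Def. 4 comes from this line of work. Hoenicke et al. [16] study a hierarchy within one family of thread-modular rules. We know of no earlier lower bound that covers all sound rules of each given width.

Bergstra and Tucker [4] use computability to show that Presburger arithmetic admits no sound, complete and decidable Hoare-like logic. That argument supplies an unprovable program for each effective calculus. Thm. 3(2) supplies one loop for all rules of Def. 3. By the proof of Prop. 3, the loops these rules verify are not recursively enumerable.

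Nonstandard dynamic logic [2, 7] compares verification methods through their induction principles and nonstandard executions, and Thm. 4 is in this tradition. Its quantifier elimination follows the natural-active collapse of Benedikt and Libkin [3]. Leivant [17] characterizes Hoare logic by second-order logic with first-order comprehension.

Arity hierarchies for Datalog and fixpoint logics [1, 13] concern which queries can be expressed. Here, all complete rules express the same query, and differ in which solutions are definable. Locally consistent assignments are familiar from constraint satisfaction [11], and a movable defect is the idea behind the construction of Cai, Fürer and Immerman [5]. Lem. 1 hides such a defect from inequalities and nonlinear assertions.

## 9 Conclusion and Outlook

With first-order assertions, Hoare's rule is as strong as every sound rule that moves a single state. With linear or tame assertions, each further moving state adds proof power, and one small loop remains out of reach of all universal rules. For tool builders, this means that the encoding of loops can determine whether a solver's problem has a solution in its language at all.

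The lower bounds have a definite scope. They do not cover rules with existential verification conditions, or assertions that are not tame, such as those with bitwise operations. They also do not cover instrumenting the loop with further computations in ghost variables, which produces a different task. Whether the hierarchy stays strict when linear ghost variables, but no ghost loops, may be added remains open.

## References

1. F. Afrati, S. Cosmadakis. Expressiveness of restricted recursive queries. STOC 1989.
2. H. Andréka, I. Németi, I. Sain. A complete logic for reasoning about programs via nonstandard model theory I, II. *Theor. Comput. Sci.* 17, 1982.
3. M. Benedikt, L. Libkin. Relational queries over interpreted structures. *J. ACM* 47(4), 2000.
4. J. A. Bergstra, J. V. Tucker. Some natural structures which fail to possess a sound and decidable Hoare-like logic for their while-programs. *Theor. Comput. Sci.* 17, 1982.
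5. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
6. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7(1), 1978.
7. L. Csirmaz. A completeness theorem for dynamic logic. *Notre Dame J. Formal Logic* 26(1), 1985.
8. E. De Angelis, F. Fioravanti, A. Pettorossi, M. Proietti. Proving correctness of imperative programs by linearizing constrained Horn clauses. *Theory Pract. Log. Program.* 15, 2015. arXiv:1507.05877.
9. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
10. G. Ernst. A complete approach to loop verification with invariants and summaries. arXiv:2010.05812. Conference version at VMCAI 2022.
11. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
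12. S. Grebenshchikov, N. P. Lopes, C. Popeea, A. Rybalchenko. Synthesizing software verifiers from proof rules. PLDI 2012.
13. M. Grohe. Arity hierarchies. *Ann. Pure Appl. Logic* 82, 1996.
14. E. C. R. Hehner, A. M. Gravell. Refinement semantics and loop rules. FM 1999.
15. C. A. R. Hoare. An axiomatic basis for computer programming. *Commun. ACM* 12(10), 1969.
16. J. Hoenicke, R. Majumdar, A. Podelski. Thread modularity at many levels. POPL 2017.
17. D. Leivant. A foundational characterization of Hoare Logic. arXiv:2605.13944, 2026.
18. D. Mordvinov, G. Fedyukovich. Property directed inference of relational invariants. FMCAD 2019.
19. J. H. Morris, B. Wegbreit. Subgoal induction. *Commun. ACM* 20(4), 1977.
20. R. Shemer, A. Gurfinkel, S. Shoham, Y. Vizel. Property directed self composition. CAV 2019. arXiv:1905.07705.
21. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
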